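# Linear versus Nonlinear Channels for Minimum-Information Filtering under a Gain Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether the linear channel used in minimum-information Kalman-Bucy filtering is optimal among all channels with the same gain limit. The source is a stable Gauss-Markov process with nondegenerate noise and initial covariance. The channel input may be any continuously differentiable function of the current state, with feedback, whose Jacobian obeys the limit. Information is measured between the source and the channel output. For scalar sources, we prove that linear channels are optimal on every finite horizon. For vector sources, we show that the semidefinite relaxation of Tanaka et al. bounds the long-run cost of every nonlinear channel from below, so a constant linear gain is optimal whenever the relaxation is exact. In general, linear channels are not optimal: for a three-dimensional source on a finite horizon, a time-invariant phase modulator beats every time-varying linear gain. We determine the worst-case loss over all dimensions. Every channel can be matched by a linear one within a factor $p$ in mean-square error and a factor $q$ in information if and only if $1/p+1/q\le1$. For the weighted sum of the two criteria, the supremum of the loss factor is two.

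**Index Terms**—Kalman filters, Nonlinear filtering, Information theory, Fisher information, Networked control systems.

## I. INTRODUCTION

Tanaka, Zinage, Ugrinovskii and Skoglund [1] studied how a continuous-time Gauss-Markov source should be observed when both estimation error and acquired information are costly. Their channel is linear, and its gain is limited by $C_t^\top C_t\preceq\gamma I$. They solved the scalar finite-horizon problem and proposed a semidefinite programming (SDP) relaxation for the time-invariant vector problem. A gain limit is a bound on the sensitivity of a sensor, and it applies equally well to a nonlinear sensor once $C_t$ is replaced by the Jacobian. We ask whether linear channels remain optimal in this larger class and, if not, how much they lose.

Two known results suggest that they should be optimal. If information is free, the bound of Bobrovsky and Zakai [2] shows that the linear channel of full gain minimizes the mean-square error (MSE). If the gain is unlimited, linear channels attain the causal rate-distortion function in discrete time [3], and the continuous-time analogue was conjectured in [4]. To our knowledge, the question has not been raised when the information cost and the gain limit are both present, as they are in [1]. Recent work on nonlinear sensing [5], [6] bounds the performance attainable with a given sensor and does not optimize the sensor.

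The combination changes the answer. Under a gain limit, some coordinates may be too small to read. A wanted quantity may then be available only as a difference between values of a large coordinate at different times. A linear channel reveals that coordinate and pays for the information. A phase modulator has the same sensitivity but reveals the coordinate only modulo a period. Computing a difference from residues is an idea of Körner and Marton [7], carried to Gaussian sources by Krithivasan and Pradhan [8]. The resulting failure of linearity is in the spirit of Witsenhausen's counterexample [9]. Our positive results combine the method of [2] with the relation between Shannon and Fisher information found by Mayer-Wolf and Zakai [10] (see also [11]).

### A. Contribution of this paper

All results concern the sources, channels and information measure specified in Section II.

1. For a scalar source on a finite horizon, every nonlinear feedback channel is dominated by a linear one (Theorem 1). The three-level gain of [1] is therefore optimal among all such channels.
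2. The SDP relaxation of [1] is a lower bound on the long-run cost of every nonlinear feedback channel (Theorem 2). Its coupling constraint is the Cramér-Rao inequality.
3. For three-dimensional sources on a finite horizon, linear channels can need arbitrarily more information than a fixed-amplitude phase modulator to reach the same MSE (Proposition 1).
4. We find exactly the pairs of factors within which linear channels can always match nonlinear ones (Theorem 3). The extremal examples are stationary sources of growing dimension, and they defeat all time-varying linear gains on all long horizons.

### B. Notation

We write $y^t$ for the path of $y$ on $[0,t]$, and $H$ for entropy, differential or discrete. Logarithms are natural. The symbol $\nabla$ denotes the derivative with respect to the state, and $\|\cdot\|$ denotes a Hilbert space norm or an operator norm. An Ornstein-Uhlenbeck (OU) process of variance $V$ and rate $\lambda$ is the stationary Gaussian process with covariance $Ve^{-\lambda|t|}$.

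## II. PROBLEM FORMULATION

### A. System description

The source is the $n$-dimensional process
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad x_0\sim\mathcal N(0,X_0),\tag{1}$$
where $A$ is Hurwitz, $B$ is nonsingular and $X_0\succ0$. Put $W=BB^\top$. The channel output has any finite dimension and satisfies
$$dy_t=h_t(x_t,y^t)\,dt+dv_t,\qquad y_0=0.\tag{2}$$
Here $w$ and $v$ are standard Wiener processes, and $x_0,w,v$ are independent. The function $h$ is measurable, continuously differentiable in the state, and obeys the gain limit
$$(\nabla h_t)^\top\nabla h_t\preceq\gamma I.\tag{3}$$

As usual in filtering, the law of $(x,y)$ is defined by Girsanov's theorem. We assume that, for each continuous path $x$, the process $\exp(\int h^\top dy-\frac12\int|h|^2dt)$ is a martingale under Wiener measure. We also assume that $\mathbb E\int_0^T|h|^2dt<\infty$ for all $T$. Both conditions hold if $|h_t(0,y^t)|\le c(1+\sup_{s\le t}|y_s|)$.

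A *channel* is a function $h$ with these properties. It is *linear* if $h_t=C_tx_t$ for a deterministic measurable gain $C_t$.

### B. Performance criteria

Let $\hat x_t=\mathbb E(x_t\mid y^t)$ and $X_t=\mathbb E(x_t-\hat x_t)(x_t-\hat x_t)^\top$. Define
$$D_T(h)=\int_0^T\operatorname{Tr}X_t\,dt,\qquad R_T(h)=2I(x^T;y^T).\tag{4}$$
For a linear channel, $\dot X=AX+XA^\top+W-XC^\top CX$. Duncan's theorem [12] then gives
$$R_T=\int_0^T\operatorname{Tr}(C_tX_tC_t^\top)\,dt=\int_0^T\operatorname{Tr}(2A+WX_t^{-1})\,dt+\log\frac{\det X_0}{\det X_T}.\tag{5}$$

**Remark 1.** The criterion in [1] is $I(x^T;\hat x^T)$. It equals $I(x^T;y^T)$ for linear channels [1, Theorem 1] and is never larger. Our counterexamples therefore hold for either criterion. Our optimality results are proved for $I(x^T;y^T)$ only.

### C. Problem setup

For $\alpha>0$, the problem of [1] is to minimize $D_T+\alpha R_T$, or its long-run average, over linear channels. We compare this minimum with the infimum over all channels. We also compare the two classes in $D_T$ and $R_T$ separately.

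## III. POSTERIOR FISHER INFORMATION

For a linear channel, the posterior Fisher information is $X_t^{-1}$. For a nonlinear channel it is a separate matrix $Y_t$. The next lemma shows that $X_t$ and $Y_t$ each obey one side of the Riccati equation.

Call $\phi(x_t,y^t)$ a *test function* if it is bounded, measurable, and differentiable in $x_t$ with bounded gradient. A *score* is a square-integrable function $\rho_t$ of $(x_t,y^t)$ such that
$$\mathbb E\nabla\phi=-\mathbb E[\phi\rho_t]\tag{6}$$
for every test function. A score is unique if it exists. Put $Y_t=\mathbb E\rho_t\rho_t^\top$.

**Lemma 1.** For every channel the score exists, $Y_0=X_0^{-1}$, and $X_t,Y_t$ are bounded and measurable on $[0,\infty)$. For $s<t$ and every deterministic $C^1$ path $g$,
$$\begin{bmatrix}X_t&I\\ I&Y_t\end{bmatrix}\succeq0,\tag{7}$$
$$X_t\preceq e^{A(t-s)}X_se^{A^\top(t-s)}+\int_0^{t-s}e^{Ar}We^{A^\top r}dr,\tag{8}$$
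$$g_t^\top Y_tg_t\le g_s^\top Y_sg_s+\int_s^t\big(|B^{-1}(\dot g_r-Ag_r)|^2+\gamma|g_r|^2\big)dr.\tag{9}$$
Moreover,
$$R_T\ge\int_0^T\operatorname{Tr}(2A+WY_t)\,dt+\log\frac{\det X_0}{\det X_T}.\tag{10}$$

*Proof.* We first prove existence and (9) by shifting the source path, as in [2]. Fix a test function $\phi$ at time $t$. Let $\psi(\xi,y^s)$ be its expectation when the system is restarted at time $s$ from $(\xi,y^s)$. Put
$$k=B^{-1}(\dot g-Ag),\qquad d^\epsilon_r=h_r(x_r+\epsilon g_r,y^r)-h_r(x_r,y^r).$$
By (3), $|d^\epsilon_r|\le\sqrt\gamma\,|\epsilon g_r|$. Girsanov's theorem gives
$$\psi(\xi+\epsilon g_s,y^s)=\mathbb E\big[\phi(x_t+\epsilon g_t,y^t)\,\mathcal E_\epsilon\mid x_s=\xi,\,y^s\big],$$
where $\mathcal E_\epsilon$ is the stochastic exponential of $-\epsilon\int_s^tk^\top dw+\int_s^t(d^\epsilon)^\top dv$. As $\epsilon\to0$, the quotient $(\mathcal E_\epsilon-1)/\epsilon$ converges in $L^2$ to
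$$M=-\int_s^tk^\top dw+\int_s^t(\nabla h_r\,g_r)^\top dv.$$
Hence the derivative of $\psi$ in the direction $g_s$ is $\mathbb E[g_t^\top\nabla\phi+\phi M\mid x_s=\xi,y^s]$. The choice $g_r=e^{A(r-s)}g_s$ shows that this derivative is bounded and linear in $g_s$. Thus $\psi$ is a test function at time $s$.

If $\rho_s$ exists, applying (6) to $\psi$ yields
$$\mathbb E[g_t^\top\nabla\phi]=-\mathbb E[\phi\,(g_s^\top\rho_s+M)].$$
Since $\rho_0=-X_0^{-1}x_0$ exists, so does $\rho_t$ for every $t$. For all $s<t$ it satisfies
$$g_t^\top\rho_t=\mathbb E[g_s^\top\rho_s+M\mid x_t,y^t].$$
The increment $M$ is orthogonal to $\rho_s$, so Jensen's inequality and (3) give (9).

Applying (6) to smooth truncations of $x_t-\hat x_t$ gives $\mathbb E(x_t-\hat x_t)\rho_t^\top=-I$, which implies (7). The predictor $e^{A(t-s)}\hat x_s$ gives (8), and (8) shows that $X_t$ is bounded. To bound $Y_t$, use (9) with a constant path if $t\le1$, and with a path vanishing at time $t-1$ otherwise. By (8) and (9), both matrices are locally nonincreasing after subtracting a multiple of $tI$, so they are measurable.

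To prove (10), take a partition $(t_j)$ of $[0,T]$. All entropies below are finite because $X_0\succ0$ and $R_T<\infty$. The chain rule gives
$$\begin{aligned}I(x^T;y^T)&\ge\sum_j\big[H(x_{t_{j+1}}|y^{t_j})-H(x_{t_{j+1}}|y^{t_{j+1}})\big]\\&=H(x_0)-H(x_T|y^T)+\sum_j\big[H(x_{t_{j+1}}|y^{t_j})-H(x_{t_j}|y^{t_j})\big].\end{aligned}$$
For $r>t_j$, the vector $e^{-A(r-t_j)}x_r$ equals $x_{t_j}$ plus a Gaussian vector independent of $(x_{t_j},y^{t_j})$. Adding independent noise does not decrease entropy. By de Bruijn's identity, the gradient of the entropy in the noise covariance is half the Fisher information matrix [13]. The last bracket is therefore at least
$$\int_{t_j}^{t_{j+1}}\operatorname{Tr}\big(A+\tfrac12WY_r^{(j)}\big)\,dr,$$
where $Y_r^{(j)}$ is the Fisher information of $x_r$ given $y^{t_j}$.

By (6), the score that defines $Y_r^{(j)}$ is $\mathbb E[\rho_r\mid x_r,y^{t_j}]$. Refine the partition dyadically. Since $y$ is continuous, martingale convergence shows that $Y_r^{(j)}$ increases to $Y_r$. Monotone convergence and the bound $H(x_T|y^T)\le\frac12\log\det(2\pi eX_T)$ now give (10). ∎

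We record one consequence. Let $P$ solve $\dot P=-PA-A^\top P-PWP+\gamma I$ with $P_s=Y_s$. Along $\dot g=(A+WP)g$, the integrand in (9) is the derivative of $g^\top Pg$. Hence
$$X_t\succeq Y_t^{-1}\succeq P_t^{-1}.\tag{11}$$
The matrix $P_t^{-1}$ solves the Riccati equation of the full-gain channel $C=\sqrt\gamma I$. For $s=0$, this is the Bobrovsky-Zakai bound.

## IV. OPTIMAL CHANNEL: SCALAR CASE

**Theorem 1.** Let $n=1$. For every channel $h$ and every $T>0$, there is a linear channel whose error variance is at most that of $h$ at each $t\in[0,T]$, and whose information is at most $R_T(h)$. In particular, the gain in [1, Theorem 4] minimizes $D_T+\alpha R_T$ over all channels.

*Proof.* We construct a Riccati trajectory that lies between $1/Y_t$ and $X_t$. Put $f_u(z)=2Az+W-uz^2$. Let $\Phi_t$, $t\in\mathbb R$, be the affine flow of $f_0$. Let $\Psi_t$, $t\ge0$, be the flow of $f_\gamma$ on $(0,\infty)$. Both are increasing in the initial value, and $\Psi_t\le\Phi_t$.

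Set $\ell_t=1/Y_t$ for $t<T$, and $\ell_T=X_T$. By (7), (8) and (11), for $s\le t$,
$$\ell_t\le X_t,\qquad X_t\le\Phi_{t-s}(X_s),\qquad \ell_t\ge\Psi_{t-s}(\ell_s).$$
Define
$$Z_t=\sup_{t\le r\le T}\Phi_{t-r}(\ell_r).$$
The first two inequalities give $\ell_t\le Z_t\le X_t$. In particular, $Z_0=X_0$ and $Z_T=X_T$.

We claim that, for $s<t$,
$$\Psi_{t-s}(Z_s)\le Z_t\le\Phi_{t-s}(Z_s).$$
The upper bound follows from the definition of $Z$. For the lower bound, let $z=\Phi_{s-r}(\ell_r)$ be a positive term in the supremum defining $Z_s$. If $r\ge t$, then
$$\Psi_{t-s}(z)\le\Phi_{t-s}(z)=\Phi_{t-r}(\ell_r)\le Z_t.$$
If $r<t$, then $\Psi_{r-s}(z)\le\ell_r$, so
$$\Psi_{t-s}(z)\le\Psi_{t-r}(\ell_r)\le\ell_t\le Z_t.$$
Taking the supremum proves the claim.

It follows that $Z$ is positive and Lipschitz, with $f_\gamma(Z)\le\dot Z\le f_0(Z)$ almost everywhere. Thus $u_t=(f_0(Z_t)-\dot Z_t)/Z_t^2$ lies in $[0,\gamma]$, and $Z$ is the error variance for the gain $C_t=\sqrt{u_t}$. Since $1/Z_t\le Y_t$ and the endpoints agree, (5) and (10) show that this channel has information at most $R_T(h)$. ∎

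## V. TIME-INVARIANT SOLUTIONS

The relaxation proposed in [1] is, after taking a Schur complement,
$$\begin{aligned}V_\alpha=\min_{X,Y}\ &\operatorname{Tr}X+\alpha\operatorname{Tr}(2A+WY)\\ \text{s.t. }\ &AX+XA^\top+W\succeq0,\\ &YA+A^\top Y+YWY\preceq\gamma I,\qquad\begin{bmatrix}X&I\\ I&Y\end{bmatrix}\succeq0.\end{aligned}\tag{12}$$
It is called *exact* if it has a minimizer with $Y=X^{-1}$. In that case, the constant gain given by $C^\top C=YA+A^\top Y+YWY$ has long-run cost $V_\alpha$ [1, Theorem 5].

**Theorem 2.** Every channel satisfies
$$\liminf_{T\to\infty}\frac{D_T(h)+\alpha R_T(h)}{T}\ge V_\alpha.$$
If (12) is exact, a constant linear gain is therefore optimal in the long run among all channels, including time-varying nonlinear channels with feedback.

*Proof.* Choose horizons that attain the lower limit and along which the time averages of $X_t$ and $Y_t$ converge, say to $\bar X$ and $\bar Y$. By (10) and the boundedness of $X_t$, the lower limit is at least the objective of (12) at $(\bar X,\bar Y)$. It remains to check that this pair is feasible.

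Averaging (7) gives the third constraint. Averaging (8) over $s$ with $t=s+\delta$, and then letting $\delta\to0$, gives the first.

For the second constraint, put $K=A+W\bar Y$. Apply (9) on $[s,s+\delta]$ with $g_r=(I+(r-s)K)e$, where $e$ is any vector. Averaging over $s$ gives
$$(I+\delta K)^\top\bar Y(I+\delta K)\preceq\bar Y+\delta(\bar YW\bar Y+\gamma I)+O(\delta^2).$$
The terms of order $\delta$ give $\bar YA+A^\top\bar Y+\bar YW\bar Y\preceq\gamma I$. ∎

**Remark 2.** The two variables in (12) thus represent an error covariance and a Fisher information. The rank constraint dropped in [1] is the case of equality in the Cramér-Rao inequality. It held to solver precision in all the random trials reported there.

## VI. VECTOR CASE: THE LOSS FROM LINEARITY

We compare a channel $h$ with linear channels through the requirements
$$D_T(C)\le p\,D_T(h),\qquad R_T(C)\le q\,R_T(h).\tag{13}$$

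**Theorem 3.** Let $p,q\ge1$ and $\gamma>0$.

(i) If $1/p+1/q\le1$, then for every source, channel $h$ and horizon $T$, some constant gain $C=\sqrt u\,I$ with $0\le u\le\gamma$ satisfies (13).

(ii) If $1/p+1/q>1$, there are a stationary source and a channel $h$ such that, for all sufficiently large $T$, no linear channel satisfies (13). The channel $h$ is periodic in time, has two outputs and uses no feedback.

(iii) The supremum, over all sources and all $\alpha$ and $T$, of
$$\frac{\inf_{C}\,(D_T+\alpha R_T)}{\inf_h\,(D_T+\alpha R_T)}$$
is two. The same holds for the long-run average cost.

Part (i) is a short argument. The substance of the theorem is that it cannot be improved, even with time-varying gains.

### A. Preliminaries and upper bounds

We use three standard facts.

**(F1)** Let $z$ be a process of finite energy, and let $\hat z$ be a function of a random element $\mathcal S$. If $dy'=\sqrt u\,z\,dt+dv'$ with $v'$ independent of $(z,\mathcal S)$, then
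$$2I(z;y')\le2I(z;\mathcal S)+u\int\mathbb E|z-\hat z|^2dt.$$
Indeed, $I(z;y')\le I(z;\mathcal S)+I(z;y'\mid\mathcal S)$, and Duncan's theorem bounds the last term. This chain-rule argument is familiar from universal quantization [14].

**(F2)** For a Gaussian channel input with covariance operator $\mathcal K$, twice the information is $\log\det(I+\mathcal K)$. This is at least $\log(1+\operatorname{Tr}\mathcal K)$, and at least $\operatorname{Tr}\mathcal K/(1+\|\mathcal K\|)$.

**(F3)** Let $\omega$ be white noise on a Hilbert space, and observe $G\omega$ in unit white noise. The MSE for $\langle f,\omega\rangle$ is $\langle f,(I+G^*G)^{-1}f\rangle$. Adding an operator of norm at most $\sigma$ to $G$ multiplies this MSE by at least $(1+\sigma)^{-2}$. This follows from the triangle inequality for the norm of $(\omega,G\omega)$.

We also use that an OU process of variance $V$ and rate $\lambda$ is the image of white noise under a convolution of norm $(2V/\lambda)^{1/2}$.

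*Proof of Theorem 3(i).* Write $D,R$ for the values of $h$, and $D(u),R(u)$ for those of $\sqrt u\,I$. By (5), $R(u)=uD(u)$. Hence (F1) gives
$$R(u)\le R+uD,\qquad D(u)\le D+R/u.\tag{14}$$
If $R=0$, take $u=0$. Otherwise take $u=\min\{\gamma,(q-1)R/D\}$. Then $R(u)\le qR$. If $u<\gamma$, then $D(u)\le Dq/(q-1)\le pD$. If $u=\gamma$, then $D(u)\le D$ by (11). ∎

Similarly, the gain $u=\min\{\gamma,1/\alpha\}$ satisfies, on every horizon,
$$D(u)+\alpha R(u)\le2D(u)\le2(D+\alpha R).$$
This proves the upper bound in (iii).

### B. A three-dimensional example

The basic mechanism appears when a velocity is inferred from a position with a large unknown offset.

**Proposition 1.** There is a constant $\kappa$ with the following property. For every $M>0$, there are a three-dimensional source, a limit $\gamma$, and a time-invariant channel $h$ without feedback such that $R_1(h)\le\kappa^2$, while every linear channel with $R_1\le M$ has $D_1\ge D_1(h)+1/4$.

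*Proof.* Let
$$d\theta=-\epsilon\theta\,dt+\epsilon\,dw^1,\qquad db=(\theta-\epsilon b)\,dt+\epsilon\,dw^2,$$
with independent $\theta_0\sim\mathcal N(0,1)$ and $b_0\sim\mathcal N(0,N^2)$, where $N\ge1$. Let $o$ be an independent OU process of variance $V=20M$ and rate $\lambda$. Set
$$x=\Big(\theta+o,\ \frac b{10N},\ \eta\theta\Big),\qquad h=\kappa(\cos b,\sin b),\qquad\gamma=100N^2\kappa^2.$$
For $\epsilon,\eta>0$, the process $x$ is an invertible linear image of $(o,b,\theta)$, so it has the form (1). The channel obeys (3), and $R_1(h)\le\kappa^2$ because $|h|=\kappa$.

Suppose first that $\epsilon=0$. Regard the increments of $y$ over the two halves of $[0,t_0]$ as complex numbers $I_1,I_2$, and put $\hat\theta=(2/t_0)\arg(I_2/I_1)$. The law of $(\theta,\hat\theta)$ does not depend on $b_0$, by rotation invariance of the noise. As $\kappa\to\infty$, this bounded estimate tends to $\theta$ on the event $|\theta|<2\pi/t_0$.

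Choose $t_0\le1/8$ small, and then $\kappa$ large, so that $\mathbb E(\hat\theta-\theta)^2<1/8$. Estimate the first coordinate by $\hat\theta$ after time $t_0$, and use the estimate zero otherwise. For $\eta\le1/10$ this gives $D_1(h)<V+1/2$. By bounded convergence, the same bound holds for small $\epsilon>0$.

Now consider a linear channel with columns $c^1_t,c^2_t,c^3_t$ and $R_1\le M$. Apply (F2) to $b_0$ and to $o$, each conditionally on the other independent inputs. For small $\epsilon$ and $\lambda\ge2\gamma V$, we obtain
$$\int_0^1\frac{|c^2_t|^2}{100N^2}\,dt\le\frac{2e^M}{N^2},\qquad\int_0^1|c^1_t|^2dt\le\frac{2M}V=\frac1{10}.$$
Reveal $b_0,w^1,w^2$ to the estimator. The remaining channel input is $c^1_te^{-\epsilon t}\theta_0$ plus a term whose operator has norm at most
$$\sigma=(2\gamma V/\lambda)^{1/2}+(2e^M)^{1/2}/N+\eta\sqrt\gamma.$$
By (F3),
$$D_1\ge(1+\sigma)^{-2}\big(V+\tfrac{10}{11}e^{-2\epsilon}\big).$$
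This exceeds $V+3/4$ if we take $N$ large, then $\lambda$ large and $\eta,\epsilon$ small. ∎

The example also separates the weighted sums. Revealing $\theta$ and $b$ shows that every linear channel has $D_1\ge V-1/4$ when $\lambda$ is large. With $M=8\kappa^2$ and $\alpha=1/M$, every linear channel therefore costs at least $1/8$ more than $h$.

### C. A stationary extremal source

The rest of Theorem 3 follows from the next result.

**Proposition 2.** For every $\varepsilon\in(0,1)$ there are $L>0$, a stationary source, a limit $\gamma$, and a periodic two-output channel $h$ without feedback, such that the following hold for all sufficiently large $T$.

(a) Both $D_T(h)$ and $R_T(h)$ are at most $(1+\varepsilon)LT$.

(b) Every linear channel with $D_T,R_T\le LT/\varepsilon$ satisfies
$$\frac{LT}{D_T}+\frac{LT}{R_T}\le1+\varepsilon.$$

The source will contain a signal $s$, which carries almost the same amount of information over a wide range of gains. It will also contain a preview $\xi$ of that signal. The signal is covered by fast noise, and the preview is covered by a large rotating mask.

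Below, $\varepsilon$ is fixed and $L$ is large. Constants in $O(\cdot)$ depend at most on $\varepsilon$.

**Lemma 2.** For large $L$, there is a stationary process $\zeta$ of the form (1), with scalar linear outputs $s$ and $\xi$ and an integer $\Delta$, such that:

(a) $\mathbb E\xi_t^2\le4L^2e^L$.

(b) Suppose that $\mathbb E(\hat\xi_k-\xi_k)^2=O(1)$ uniformly over integers $k\ge0$. Then, for $t\ge2\Delta$, some linear combination of the $\hat\xi_k$ with $k\le t-1$ estimates $s_t$ with MSE $O(1)$.

(c) If $S$ is the spectral density of $s$, then for $u\ge1/L$,
$$\Lambda(u):=\frac1{2\pi}\int_{\mathbb R}\log(1+uS(\omega))\,d\omega\ge L-2\log L.$$

*Proof.* Put $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\Delta=\lceil e^L\rceil+2$. For a two-sided scalar Wiener process $w'$, let
$$\beta_t=e^{L/2}\int_{\mathbb R}\operatorname{sinc}(t-r-\Delta')\,dw'_r.$$
Its spectral density is $e^L$ on $[-\pi,\pi]$ and zero elsewhere.

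For large $\Delta'$, the kernels of $L\beta_t$ and $\beta_{t-\Delta}$ have arbitrarily small noncausal parts. Polynomials times $e^{-t}$ are dense in $L^2(0,\infty)$. Hence a Jordan block with eigenvalue $-1$, driven by $w'$, has stationary outputs satisfying
$$\mathbb E(\xi_t-L\beta_t)^2<1,\qquad\mathbb E(s_t-\beta_{t-\Delta})^2<1.$$
Adding a little independent noise to every state makes the noise nondegenerate and preserves these inequalities. This gives (a).

The samples $\beta_k$ are independent, and $\beta_{t-\Delta}=\sum_k\beta_k\operatorname{sinc}(t-\Delta-k)$. Keep only the terms with $|t-\Delta-k|\le\Delta-1$. The omitted variance is at most $2e^L/(\pi^2(\Delta-2))<1$. The retained coefficients have absolute sum $O(L)$. Replacing $\beta_k$ by $\hat\xi_k/L$ proves (b).

Finally, the approximation of $\beta_{t-\Delta}$ by $s_t$ implies
$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(\sqrt S-e^{L/2}\big)^2d\omega\le1.$$
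Thus $S\ge e^L/4$ on all but a fraction $4e^{-L}$ of $[-\pi,\pi]$, which gives (c). ∎

Let $o$ be an OU process of variance $L$ and rate $\lambda$. Let $m=(m^1,m^2)$ consist of two OU processes of unit variance and rate. Take all of these independent of one another and of $\zeta$. Write $\Theta(\cdot)$ for planar rotation and $e_1=(1,0)^\top$, and let $\Omega$ be a positive multiple of $2\pi$. Define
$$a_t=\xi_te_1+N\Theta(\Omega t)m_t,\qquad x_t=(s_t+o_t,\ \mu a_t,\ \eta\zeta_t).\tag{15}$$
Here $\mu=(\mathbb E\xi_t^2+2N^2)^{-1/2}$, and $\eta>0$ satisfies $\eta^2\mathbb E|\zeta_t|^2\le1$.

The rotated process $\Theta(\Omega t)m_t$ solves a time-invariant equation of the form (1). The vector $x$ is an invertible linear image of $(o,\Theta m,\zeta)$, so it is a stationary source of the form (1). Its last two blocks have total variance at most two.

The parameters are chosen in the order $L,\tau,N,\Omega,\gamma,\lambda,\eta,T$, each depending only on earlier ones. The window length $\tau$ is introduced in Section VI-E.

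### D. Performance of the modulator

Put $\delta=2\pi/\Omega$ and
$$b_t=e_1^\top\Theta(-\Omega t)a_t=\xi_t\cos\Omega t+Nm_t^1.$$
On each interval $[k,k+\delta)$, with $k\ge0$ an integer, use
$$h_t=L\delta^{-1/2}(\cos b_t,\sin b_t),\tag{16}$$
and set $h_t=0$ at other times. This channel has period one and obeys (3) with $\gamma=L^2/(\delta\mu^2)$.

Rescale the $k$th pulse to $r\in[0,1]$, and identify $\mathbb R^2$ with $\mathbb C$. The output is then $f_k(r)=L\exp(ib_{k+\delta r})$ in unit white noise. Define
$$F_{\varphi,\theta}(r)=L\exp\big(i(\varphi+\theta\cos2\pi r)\big).$$
The processes $\xi$ and $m$ are stationary and mean-square continuous, and their laws do not depend on $\Omega$. We may therefore take $\Omega$ so large that, for all $k$,
$$\mathbb E\|f_k-F_{Nm^1_k,\xi_k}\|^2\le e^{-4L}.$$

Round $Nm^1_k$ modulo $2\pi$ to a uniform grid of $\lceil2\pi L\rceil$ points, and round $\xi_k$ to a multiple of $1/L$. Call the resulting pair $Q_k$. Rounding moves $F$ by at most one in norm. Hence $\mathbb E\|f_k-F_{Q_k}\|^2\le4$, and $\|f_k-F_{Q_k}\|\le2$ except with probability at most $e^{-4L}$.

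*Information.* An integer variable of second moment $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. By Lemma 2(a),
$$2H(Q_k)\le L+O(\log L).$$
This bound does not depend on the mask amplitude $N$. Apply (F1) to each pulse with $\mathcal S=Q_k$. The noises in different pulses are independent, so
$$R_T(h)\le(T+1)\big(L+O(\log L)\big).$$

*Error.* Decode each pulse by maximum correlation among the $O(L^2e^L)$ grid signals with $|\theta|\le e^L$. Let $\hat\xi_k$ be the decoded value of $\theta$. The real inner product of two signals is
$$L^2\cos(\varphi-\varphi')\,J_0(\theta-\theta').$$
The Bessel function satisfies $|J_0(z)|\le(2/(\pi|z|))^{1/2}$. Signals with $|\theta-\theta'|\ge3$ are therefore at distance at least $L$.

When $\|f_k-F_{Q_k}\|\le2$, a given signal at distance at least $L$ from $F_{Q_k}$ is preferred to it with probability at most $\exp(-\frac12(L/2-2)^2)$. A union bound and the Gaussian tail of $\xi_k$ give, for large $L$,
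$$\mathbb P(|\hat\xi_k-\xi_k|>4)\le2e^{-4L}.$$
Since $|\hat\xi_k|\le e^L$, the Cauchy-Schwarz inequality gives $\mathbb E(\hat\xi_k-\xi_k)^2=O(1)$.

Estimate the first coordinate of $x$ by the estimate of $s$ from Lemma 2(b), and estimate the other coordinates by zero. The process $o$ is independent of $(s,y)$, so the total MSE is at most $L+O(1)$ for $t\ge2\Delta$. This proves Proposition 2(a).

### E. Lower bound for linear channels

Partition a linear gain as $C_t=[c_t\ \ C^a_t\ \ C^\zeta_t]$, according to (15). Put
$$u_t=|c_t|^2,\qquad\nu_t=\mu^2\operatorname{Tr}\big((C_t^a)^\top C_t^a\big).$$
Assume that $D_T,R_T\le LT/\varepsilon$.

We first choose $\tau$. Start $\zeta$ from zero and observe its output $s$ on $[0,\tau]$ with squared gain $u(\cdot)$. Let $e_\tau(u)$ be the MSE for $s_\tau$. By (F3), there are $f$ and $F$, independent of $u$, such that
$$e_\tau(u)=\sup_\omega\Big\{2\langle f,\omega\rangle-\|\omega\|^2-\int_0^\tau u(r)(F\omega)(r)^2dr\Big\}.$$
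Thus $e_\tau$ is convex and nonincreasing in the function $u$.

For a constant gain $\bar u>0$, the Riccati solution started from zero increases to its steady state. The steady-state error is $\Lambda(\bar u)/\bar u$, by the Yovits-Jackson formula [15]. By Dini's theorem and Lemma 2(c), there is an integer $\tau\ge1$ with
$$e_\tau(\bar u)\ge\frac{L-3\log L}{\bar u}\qquad(1/L\le\bar u\le L).\tag{17}$$

Define
$$\sigma=\Big(\frac{2\gamma L}\lambda\Big)^{1/2}+\Big(\frac{(\tau+1)\mathbb E\xi_t^2}N\Big)^{1/2}+\eta\big(\gamma\tau\,\mathbb E|\zeta_t|^2\big)^{1/2}.$$
Our order of choices allows $\sigma\le1/L$ and $\lambda\ge L$.

*1) Reading the signal also costs information about the fast noise.* The chain rule gives
$$R_T\ge2I(s;y)+2I(o;y\mid\zeta,m).$$
By (F2), the second term is at least $L(1+\sigma^2)^{-1}\int_0^Tu_t\,dt$.

For the first term, note that the first coordinate of $\hat x$ estimates $s$ with integrated MSE at most $2D_T+2LT=O(LT)$. Apply (F1) to $s$ with squared gain $1/L$. Its left side is at least $T\Lambda(1/L)$, by Duncan's theorem, since the filtering error is never below its steady-state value. Thus $2I(s;y)\ge T(L-O(\log L))$, and
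$$\frac{R_T}{LT}\ge1-O\Big(\frac{\log L}L\Big)+\frac1{(1+\sigma^2)T}\int_0^Tu_t\,dt.\tag{18}$$

*2) The masked coordinates can be read only rarely.* For integers $1\le j\le T-1$, put $\bar\nu_j=\int_j^{j+1}\nu_t\,dt$. Condition on $(\zeta,o)$ and subtract their contributions from $y$. Let $y_{(j)}$ denote the remaining output increments on $[j,j+1]$.

Consider the indices $j$ of one parity. All earlier intervals of that parity end by time $j-1$. The chain rule therefore gives
$$R_T\ge\sum_j2I\big(m;y_{(j)}\mid m_{[0,j-1]}\big).$$
Given $m_{[0,j-1]}$, the covariance of $m_t$ is at least $I/2$ for $t\ge j$. Applying (F2) and adding the two parities yields
$$\sum_j\log\big(1+N^2\bar\nu_j/2\big)\le2R_T.$$

Call $[j,j+1]$ *bad* if $\bar\nu_j>1/N$. There are at most $2LT/(\varepsilon\log(1+N/2))$ bad intervals. Let $\mathcal G$ be the set of $t\in[\tau+1,T-1]$ for which $[t-\tau,t]$ meets no bad interval. Each bad interval excludes a set of times of length at most $\tau+1$. Taking $N$ large, and later $T$ large, ensures that
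$$|\mathcal G|\ge(1-1/L)T.$$
For $t\in\mathcal G$, the integral of $\nu$ over $[t-\tau,t]$ is at most $(\tau+1)/N$.

*3) At times in $\mathcal G$, the preview does not help.* Fix $t\in\mathcal G$. Reveal to the estimator all of $m$, and the path of $(\zeta,o)$ up to time $t-\tau$. Observations before $t-\tau$ are then irrelevant. After the known terms are subtracted, the unknowns are processes $\tilde\zeta$ and $\tilde o$ started from zero at $t-\tau$. Write $\tilde s,\tilde\xi$ for the outputs of $\tilde\zeta$. The channel input is
$$c\tilde s+\big(c\tilde o+\mu C^ae_1\tilde\xi+\eta C^\zeta\tilde\zeta\big).$$

As an operator on the driving white noise, the bracket has norm at most $\sigma$. For its first term this is the OU bound, and for the other two it is the Hilbert-Schmidt bound. If the bracket were absent, $\tilde o$ would be independent of the observations. Hence (F3), applied to the first coordinate of $x_t$, gives
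$$\operatorname{Tr}X_t\ge(1+\sigma)^{-2}\big[L(1-e^{-2\lambda\tau})+e_\tau(u_{t-\tau+\cdot})\big].\tag{19}$$

*4) Averaging.* Put
$$\bar u=\frac1L+\frac1{|\mathcal G|}\int_0^Tu_t\,dt.$$
By (18), $\bar u=O(1)$, so (17) applies. The average of the functions $u_{t-\tau+\cdot}$ over $t\in\mathcal G$ is pointwise at most $\bar u$. By convexity and monotonicity, the average of the last term in (19) is at least $e_\tau(\bar u)$.

Combining (17), (18) and (19), we obtain
$$\frac{R_T}{LT}\ge(1-o(1))(1+\bar u),\qquad\frac{D_T}{LT}\ge(1-o(1))\Big(1+\frac1{\bar u}\Big).$$
Here $o(1)\to0$ as $L\to\infty$, uniformly over the linear channels considered and over sufficiently large $T$. The reciprocals of $1+\bar u$ and $1+1/\bar u$ sum to one. This proves Proposition 2(b). ∎

### F. Completion of the proof of Theorem 3

Rescaling $x$ changes $\gamma$ to any prescribed value and multiplies all MSEs by a common constant. We may therefore use the value of $\gamma$ given by Proposition 2, rescaling $\alpha$ accordingly in (iii).

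For (ii), choose $\varepsilon$ so small that $1/p+1/q>(1+\varepsilon)^2$ and $(1+\varepsilon)\max\{p,q\}\le1/\varepsilon$. By Proposition 2(a), a linear channel satisfying (13) would have $D_T,R_T\le LT/\varepsilon$ and
$$\frac{LT}{D_T}+\frac{LT}{R_T}\ge\frac{1/p+1/q}{1+\varepsilon}>1+\varepsilon.$$
This contradicts Proposition 2(b).

For (iii), take $\alpha=1$. The modulator costs at most $2(1+\varepsilon)LT$. By Proposition 2(b) and the inequality between arithmetic and harmonic means, every linear channel costs at least
$$LT\min\{1/\varepsilon,\ 4/(1+\varepsilon)\}.$$
Both bounds hold for all large $T$, so they also hold for the long-run averages. Letting $\varepsilon\to0$ completes the proof. ∎

## VII. FUTURE WORK

Linear channels are optimal for scalar sources and whenever the relaxation (12) is exact. In general they can lose a factor arbitrarily close to two. Several questions remain.

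1. Theorem 1 and Proposition 1 leave open whether linear channels are always optimal in dimension two.
2. In Proposition 2, both the dimension and $\alpha\gamma$ grow as $\varepsilon\to0$. We have not determined the worst-case loss when either is fixed.
3. We do not know whether Theorems 1 and 2 remain true when only $I(x^T;\hat x^T)$ is charged.
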